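# How far fermionic embeddings reach: qubit lower bounds for the unitary groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum relaxation of Zhao and Rubin stores an $n\times n$ rotation in $n-1$ qubits, so that the expectation values of a fixed matrix of observables range over exactly the convex hull of the group. We show that a compact matrix group has a finite-dimensional embedding of this kind if and only if its identity component is a product of special orthogonal, unitary and compact symplectic groups, acting on copies of their defining representations. For $\mathrm U(n)$ the least dimension is exactly $\binom{2n}{n}$. Complex entries therefore double the number of qubits to leading order, and the factor stays close to two under a small constant error. For $\mathrm{SU}(n)$ with $n\ge3$ there is no exact embedding. If expectation values must stay in the convex hull but may fall short of each group element by a relative error $\epsilon\le(24n)^{-23}$, the optimal number of qubits is $\Theta(n^2\log(1/\epsilon))$. This is the cost of writing down the matrix classically.

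## 1 Introduction

A quantum approach to continuous optimization must first decide how to store its variables. Recording an $n\times n$ matrix entry by entry takes of order $n^2\log(1/\epsilon)$ bits at precision $\epsilon$. Zhao and Rubin [1] showed that orthogonal matrices can be stored far more cheaply. Using fermionic Gaussian states, they represent $\mathrm O(n)$ exactly on $n$ qubits, and they obtain $\mathrm{SO}(n)$ on $n-1$ qubits by fixing the parity. This turns the little noncommutative Grothendieck (LNCG) problem into a two-body Hamiltonian problem.

Their construction rests on two facts. Every group element is the matrix of expectation values of some state, and no state produces a matrix outside the convex hull of the group. Together these make the product-state optimum of the Hamiltonian equal to the classical optimum. Zhao and Rubin point out that the relaxation extends to $\mathrm U(n)$ and $\mathrm{SU}(n)$ with twice as many qubits. They suggest that a complex version of the embedding might avoid this doubling.

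In this paper we determine how far those two facts can be carried. For $\mathrm U(n)$ the doubling is necessary: the optimum is $2n-\frac12\log_2 n+O(1)$ qubits. For $\mathrm{SU}(n)$ the doubled embedding does not enforce the determinant condition, since all of $\mathrm U(n)$ lies in $\mathrm{SO}(2n)$. We show that for $n\geq3$ no finite register enforces it exactly, and that enforcing it to a small enough inverse-polynomial error takes $\Theta(n^2\log n)$ qubits. Thus the real determinant condition saves a qubit, while the complex one removes the entire asymptotic saving over classical storage. Our lower bounds allow arbitrary observables, with no assumption of fermionic structure or symmetry.

In convex geometry, an exact embedding is a linear matrix inequality for the polar body of the group. Sanyal, Sottile and Sturmfels [2] gave one for $\mathrm O(n)$ using exterior powers. Saunderson, Parrilo and Willsky [3] found the optimal sizes $2^n$ and $2^{n-1}$ for $\mathrm O(n)$ and $\mathrm{SO}(n)$. Kobert and Scheiderer [4] extended these constructions to a class that includes $\mathrm U(n)$ and $\mathrm{Sp}(n)$, so our exact upper bounds are not new. The best earlier lower bound we know for $\mathrm U(n)$ is $2^n$, from the diagonal restriction used in Ref. [3]. The recent general bound of Li and Shu [5] is polynomial in $n$ here. Limits on compression in quantum relaxations have also been studied by Hadfield [6]. We know of no earlier superlinear qubit bound for embedding $\mathrm{SU}(n)$.

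We borrow several ideas. The algebraic condition in our classification is the one Lu and Ye [7] found for applicability of the Cayley transform. The exact lower bounds use the extremal configuration of the Bollobás–Lovász two-families theorem [8], and they are close in spirit to the bound of Andrews and Forbes [9] on derivatives of polynomials in determinantal ideals. The approximate lower bounds build on Nayak's entropy argument [10], the direct-sum method of information complexity [11], and the space complexity of detecting triangles [12]. Programmable processors also cost $\Theta(n^2\log(1/\epsilon))$ qubits [13], but they perform a stronger task, for which $\mathrm U(n)$ and $\mathrm{SU}(n)$ are equally hard.

Section 2 defines embeddings and Section 3 states the results. Section 4 proves the classification, Section 5 treats $\mathrm U(n)$, and Section 6 treats $\mathrm{SU}(n)$. Section 7 lists open questions. The appendices contain the remaining proofs.

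## 2 Problem statement

Let $G\subseteq\mathrm U(n)$ be a compact group with Lie algebra $\mathfrak g$, and let $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^\dagger B)$. The LNCG problem on a graph with edge set $E$ is
$$\max_{R_v\in G}\ \sum_{(u,v)\in E}\langle C_{uv},R_uR_v^\dagger\rangle .$$
We write $\mathrm{opt}_G(C)=\max_{U\in G}\langle C,U\rangle$ for the optimum on one edge.

Let $F$ be a real-linear map from $\mathbb C^{n\times n}$ to Hermitian operators on $\mathbb C^d$. A density operator $\rho$ determines a matrix of expectation values $Q(\rho)$ through $\langle C,Q(\rho)\rangle=\operatorname{tr}(F(C)\rho)$. For $0\le\epsilon\le1$, we call $F$ an *$\epsilon$-embedding* of $G$ if it has the following two properties.

- **Soundness.** $Q(\rho)\in\operatorname{conv}G$ for every $\rho$. Equivalently, $c+F(C)\succeq0$ whenever the function $c+\langle C,\cdot\rangle$ is nonnegative on $G$.
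- **Completeness.** For each $U\in G$ there is a unit vector $\psi_U$ with $\langle\psi_U|F(U)|\psi_U\rangle\ge(1-\epsilon)n$.

Let $d_\epsilon(G)$ be the least possible $d$, or $\infty$ if there is none. The number of qubits is $\lceil\log_2d_\epsilon(G)\rceil$. Allowing $Q(\rho)\in(1+\epsilon)\operatorname{conv}G$ would change little, since $F/(1+\epsilon)$ is then a $2\epsilon$-embedding.

When $\epsilon=0$ we call $F$ *exact*. In that case Cauchy–Schwarz forces $Q(\psi_U)=U$. Exactness therefore means that the range of $Q$ is $\operatorname{conv}G$, or equivalently that $\lambda_{\max}(F(C))=\mathrm{opt}_G(C)$ for all $C$. The embeddings of Ref. [1] are exact.

This definition also covers relaxations with general edge terms. Suppose $H(C)$ is a real-linear family of Hamiltonians on $\mathbb C^d\otimes\mathbb C^d$ whose product-state energies never exceed $\mathrm{opt}_G(C)$. Suppose also that there are states $\phi_U$ for which $\phi_U\otimes\phi_V$ has energy at least $(1-\epsilon)n$ under $H(UV^\dagger)$. Taking the expectation of the second register in $\phi_{\mathbb I}$ gives an $\epsilon$-embedding, so $d\ge d_\epsilon(G)$.

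## 3 Summary of results

### 3.1 Exact embeddings

Viewing a subgroup of $\mathrm U(n)$ inside $\mathrm O(2n)$ changes its convex hull by a linear isomorphism and preserves $d_0$. It therefore suffices to classify real groups.

**Theorem 3.1.** *For a compact group $G\subseteq\mathrm O(N)$, the following are equivalent.*

1. *$d_0(G)<\infty$.*
2. *$X^3\in\mathfrak g$ for every $X\in\mathfrak g$.*
3. *In some orthonormal basis, the identity component of $G$ is a block-diagonal product of groups $\mathrm{SO}(k)$, $\mathrm U(k)$ and $\mathrm{Sp}(k)$, each acting on one or more copies of its defining representation.*

For $n\ge3$, the matrix $X=\mathrm i\operatorname{diag}(1,1,-2,0,\dots,0)$ has $\operatorname{tr}X^3\ne0$. Hence $d_0(\mathrm{SU}(n))=\infty$.

**Theorem 3.2.** *For all $n\geq1$,*
$$d_0(\mathrm U(n))=\binom{2n}{n},\qquad \frac1{2n+1}\binom{4n}{2n}\le d_0(\mathrm{Sp}(n))\le\binom{4n}{2n}.$$

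Real, complex and quaternionic unitary matrices thus need $n$, $2n-O(\log n)$ and $4n-O(\log n)$ qubits. The first equality also says that the smallest Hermitian linear matrix inequality for the nuclear-norm ball of $\mathbb C^{n\times n}$, without auxiliary variables, has size $\binom{2n}{n}$.

### 3.2 Approximate embeddings

The doubling for $\mathrm U(n)$ is stable under error. Let $h_2$ denote the binary entropy.

**Theorem 3.3.** *For all $n\ge1$ and $0\le\epsilon\le1$,*
$$\log_2d_\epsilon(\mathrm U(n))\ge\big[2-2h_2(\epsilon/2)-\log_2(1+2\epsilon)\big]n-\log_2\binom{n+2}2 .$$

The coefficient of $n$ tends to $2$ as $\epsilon\to0$, and it exceeds $1.16$ at $\epsilon=0.1$.

**Theorem 3.4.** *Let $n\ge3$, $m=\lfloor(n+3)/6\rfloor$ and $0<\epsilon\le1$. Then*
$$\frac{m^2}{60}\log_2\frac1{(24n)^{22}\epsilon}\ \le\ \log_2d_\epsilon(\mathrm{SU}(n))\ \le\ n^2\log_2\frac6\epsilon .$$
*In particular, $\log_2d_\epsilon(\mathrm{SU}(n))=\Theta(n^2\log(1/\epsilon))$ for $\epsilon\le(24n)^{-23}$, with absolute implied constants. For $\epsilon\ge5/n^2$, on the other hand, $2n$ qubits suffice.*

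The last statement shows that some inverse-polynomial restriction on $\epsilon$ is necessary.

## 4 Groups with an exact embedding

### 4.1 Normal directions as eigenvalue equations

Our starting point is that an observable normal to the group at $U$ can hardly fluctuate in the state $\psi_U$.

**Lemma 4.1.** *Let $F$ be an $\epsilon$-embedding of $G\subseteq \mathrm U(n)$, and let $U\in G$. If $|\langle C,V-U\rangle|\le\kappa\langle U,U-V\rangle$ for some $\kappa\geq0$ and all $V\in G$, then*
$$\big\|(F(C)-\langle C,U\rangle)\psi_U\big\|\le\kappa n\sqrt{2\epsilon}.$$
*In particular, if $F$ is exact and $U^\dagger C\perp\mathfrak g$, then $F(C)\psi_U=\langle C,U\rangle\psi_U$.*

*Proof.* Put $D=n-F(U)$ and $B=F(C)-\langle C,U\rangle$. Soundness gives $0\preceq D\preceq2n$ and $\kappa D\pm B\succeq0$. Write $2B=(\kappa D+B)-(\kappa D-B)$. Apply Cauchy–Schwarz to each positive form, and then to the sum of the two terms. For every unit vector $\phi$ this gives
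$$|\langle\phi|B|\psi_U\rangle|\le\kappa\sqrt{\langle\phi|D|\phi\rangle\langle\psi_U|D|\psi_U\rangle}\le\kappa\sqrt{2n\cdot\epsilon n}.$$

If $U^\dagger C\perp\mathfrak g$, the function $V\mapsto\langle C,V-U\rangle$ on the compact manifold $G$ vanishes at $U$ together with its derivative. Since $\langle U,U-V\rangle=\frac12\|U-V\|_F^2$, a finite $\kappa$ exists. ∎

### 4.2 Fermionic constructions

We recall the exterior-power construction [2, 4] in fermionic language. Take $2n$ modes with annihilation operators $c_j,\tilde c_j$, and restrict
$$F(C)=\sum_{j,k=1}^n\big(C_{jk}\,c_j^\dagger\tilde c_k+\overline{C_{jk}}\,\tilde c_k^\dagger c_j\big)\tag{1}$$
to the $n$-particle sector. The single-particle energies are plus and minus the singular values of $C$. The top eigenvalue is therefore the nuclear norm of $C$, which equals $\mathrm{opt}_{\mathrm U(n)}(C)$. Hence $d_0(\mathrm U(n))\le\binom{2n}n$.

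For $\mathrm{Sp}(n)\subset\mathrm U(2n)$, let $\pi$ be the orthogonal projection of $\mathbb C^{2n\times2n}$ onto the quaternionic matrices. The quaternionic polar decomposition shows that $\mathrm{opt}_{\mathrm{Sp}(n)}(C)$ is the nuclear norm of $\pi(C)$. Composing $\pi$ with the embedding of $\mathrm U(2n)$ gives $d_0(\mathrm{Sp}(n))\le\binom{4n}{2n}$.

### 4.3 The classification

*Proof (of Theorem 3.1).* **(1) implies (2).** Let $F$ be exact, take $X\in\mathfrak g$, and let $Y$ be the component of $X^3$ orthogonal to $\mathfrak g$. Then $Y$ is skew-symmetric. It commutes with $X$, because conjugation by $e^{sX}$ is an isometry that preserves $\mathfrak g$ and fixes $X^3$.

For real $s$ and small $t>0$, put
$$U_\pm=e^{(s\pm t)X},\qquad C=e^{sX}\,Y\cosh(tX)^{-1}.$$
Then $U_\pm^{\mathsf T}C=Y\mp Y\tanh(tX)$. The second term is symmetric, being a product of commuting skew-symmetric matrices. Both terms are thus orthogonal to $\mathfrak g$. By Lemma 4.1, $\psi_{U_\pm}$ are eigenvectors of $F(C)$ with eigenvalues
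$$\pm\langle Y,\tanh(tX)\rangle=\mp\tfrac13t^3\|Y\|_F^2+O(t^5).$$
These values do not depend on $s$. If $Y\neq0$, they differ for all small $t>0$. The states $\psi_{e^{sX}}$, for $s$ in a short interval, are then pairwise orthogonal. This is impossible in finite dimension, so $Y=0$.

**(2) implies (3).** As in Ref. [7], polarizing the cube shows that for $X,Z\in\mathfrak g$,
$$3XZX=(X^2Z+XZX+ZX^2)-[X,[X,Z]]\in\mathfrak g.$$
Hence all odd powers of $X$ lie in $\mathfrak g$.

Let $\mathcal A$ be the unital real algebra generated by $\mathfrak g$. A product of $k$ elements of $\mathfrak g$ equals its symmetrization modulo shorter products. By polarization, the symmetrization is a linear combination of $k$th powers. So $\mathcal A$ is spanned by powers of elements of $\mathfrak g$. Even powers are symmetric, and therefore the skew-symmetric part of $\mathcal A$ is exactly $\mathfrak g$.

The algebra $\mathcal A$ is closed under transposition. By the Wedderburn structure theorem, it is orthogonally equivalent to a direct sum of full matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$, each repeated with some multiplicity. Exponentiating its skew-symmetric part gives (3).

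**(3) implies (1).** Each factor has an exact embedding, by Refs. [1, 3] and Section 4.2. The possible ranges of $Q$ are closed under linear maps, under Cartesian products (use tensor products), and under convex hulls of finite unions (use direct sums). The first two operations give the convex hull of the identity component. The first and third then account for its finitely many cosets. ∎

## 5 The optimal embedding of the unitary group

We now show that Eq. (1) is optimal. The idea is to continue the overlaps $\langle\psi_V|\psi_U\rangle$ to nonunitary matrices, where a large diagonal submatrix can be found.

*Proof (of Theorem 3.2 for $\mathrm U(n)$).* Let $F$ be exact. Write $F(C)=a(C)+b(C^\dagger)$ with $a$ and $b$ complex-linear. For invertible $U$ and arbitrary $A$, define
$$M(U,A)=a(UA)+b(AU^{-1})-(\operatorname{tr}A)\,\mathbb I_d .$$
When $U$ is unitary and $A$ is Hermitian, $M(U,A)$ is Hermitian, and it annihilates $\psi_U$ by Lemma 4.1. By linearity it annihilates $\psi_U$ for every $A$.

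Stack the matrices $M(U,A)$ over a basis of choices of $A$. All $d\times d$ minors of the stack vanish on $\mathrm U(n)$, which is Zariski dense in $\mathrm{GL}_n(\mathbb C)$. The stack therefore has a nonzero kernel vector over the field of rational functions. Clearing denominators gives a nonzero polynomial column vector $\xi(U)$ with $M(U,A)\xi(U)=0$ identically.

The row vector $\zeta(V)=\xi((V^\dagger)^{-1})^\dagger$ is polynomial in $V^{-1}$ and equals $\xi(V)^\dagger$ on $\mathrm U(n)$. By Hermiticity, linearity and density, $\zeta(V)M(V,A)=0$ identically. Define
$$K(U,V)=\zeta(V)\,\xi(U).$$
This function is not identically zero, since $K(U,U)=\|\xi(U)\|^2$ on $\mathrm U(n)$. Every matrix of values $[K(U_j,V_k)]$ has rank at most $d$.

Suppose $-1$ is a simple eigenvalue of $V^{-1}U$, with spectral projector $A$. Then $UA=-VA$, $AU^{-1}=-AV^{-1}$ and $\operatorname{tr}A=1$. Hence $M(U,A)+M(V,A)=-2\mathbb I_d$. Multiplying by $\zeta(V)$ on the left and $\xi(U)$ on the right gives $K(U,V)=0$. By continuity,
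$$\det(U+V)=0\quad\Longrightarrow\quad K(U,V)=0.\tag{2}$$

Now choose generic vectors $x_1,\dots,x_{2n},y_1,\dots,y_{2n}\in\mathbb C^n$. For each $n$-element set $J\subset\{1,\dots,2n\}$, let $Z_J$ be the invertible matrix sending $x_l$ to $y_l$ for all $l\in J$. Consider the matrix with entries
$$K\big(Z_J,\,-Z_{(J')^c}\big),$$
indexed by pairs $J,J'$ of such sets.

If $J\ne J'$, some $l$ lies in both $J$ and $(J')^c$. Then $Z_J-Z_{(J')^c}$ annihilates $x_l$, and the entry vanishes by Eq. (2). If $J=J'$, the two arguments depend on disjoint sets of vectors and can be any pair of invertible matrices. Each diagonal entry is thus a nonzero rational function of the vectors, and all of them are nonzero for a generic choice. The matrix has rank $\binom{2n}n$, so $d\ge\binom{2n}n$. ∎

Theorem 3.3 needs a different argument, given in Appendix A. The lower bound for $\mathrm{Sp}(n)$ is proved in Appendix C.

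## 6 The cost of the determinant condition

### 6.1 Upper bounds

Take a maximal subset of $\mathrm{SU}(n)$ with pairwise Frobenius distances greater than $\sqrt{2\epsilon n}$. Comparing volumes in $\mathbb R^{2n^2}$ bounds its size by $(1+\sqrt{2/\epsilon})^{2n^2}\le(6/\epsilon)^{n^2}$. Let $F(C)$ be diagonal, with one entry $\langle C,V\rangle$ for each $V$ in the subset. This is an $\epsilon$-embedding, because $\langle U,V\rangle=n-\frac12\|U-V\|_F^2$.

For larger errors, fix $U\in\mathrm U(n)$. The scalars $z$ with $zU\in\mathrm{SU}(n)$ are the vertices of a regular $n$-gon, whose convex hull contains the disc of radius $\cos(\pi/n)$. So $\cos(\pi/n)\,U\in\operatorname{conv}\mathrm{SU}(n)$. Multiplying Eq. (1) by $\cos(\pi/n)$ gives an embedding of $\mathrm{SU}(n)$ with error $1-\cos(\pi/n)\le5/n^2$.

### 6.2 The lower bound

The obstruction in Section 4.3 was the cubic form $\operatorname{tr}X^3$. On a matrix with zero diagonal, this form counts weighted triangles. We will show that an accurate embedding must distinguish weighted graphs whose difference contains a single triangle, and that this requires information about most edges.

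Fix an integer $L\geq1$. Let $\Omega$ be the set of labelings $x$ of the edges of the complete graph on $n$ vertices by $\{0,\dots,L-1\}$. Let $H_x$ be the real symmetric matrix with zero diagonal and off-diagonal entries $x_{jk}/(nL)$.

Small pairwise overlaps are not enough for our purpose, because many nearly orthogonal vectors fit in a small space. We need the factorization norm of a function $k$ on $\Omega\times\Omega$,
$$\gamma_2(k)=\inf\Big\{\max_x\|a_x\|\,\max_y\|b_y\| \ :\ k(x,y)=\langle b_y|a_x\rangle\Big\}.$$
For unit vectors $\psi_x\in\mathbb C^d$ indexed by $\Omega$, put
$$\Delta=\gamma_2\Big(\langle\psi_y|\psi_x\rangle\,\operatorname{tr}\big[(H_x-H_y)^3\big]\Big).$$

**Lemma 6.1.** *Let $n\ge3$ and $0<\epsilon\le2^{-10}n^{-2}$. If $\mathrm{SU}(n)$ has an $\epsilon$-embedding in dimension $d$, then there are unit vectors $\psi_x\in\mathbb C^d$ with $\Delta\le4800\,n\,(n^2\epsilon)^{1/5}$.*

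**Lemma 6.2.** *Let $n\ge3$ and $m=\lfloor(n+3)/6\rfloor$. If unit vectors $\psi_x\in\mathbb C^d$ satisfy $\Delta\le6/(n^3L^4)$, then $\log_2d\ge\frac13m^2\log_2(L/4)$.*

We deduce the theorem first. Lemma 6.2 is proved in Section 6.3, and Lemma 6.1 in Appendix B.

*Proof (of Theorem 3.4).* Section 6.1 gives the upper bounds. Put $R=(n^{22}\epsilon)^{-1/20}$. Since $24^{22}>32^{20}$, it suffices to prove $\log_2d\ge\frac13m^2\log_2(R/32)$. We may assume $R>32$, and then Lemma 6.1 applies.

Take $L=\lfloor R/6\rfloor\ge R/8$. Then
$$\Delta\le\frac{4800}{n^3R^4}\le\frac6{n^3L^4},$$
and Lemma 6.2 gives the required bound.

Finally, $m\ge n/8$, and $\epsilon\le(24n)^{-23}$ implies $(24n)^{22}\epsilon\le\epsilon^{1/23}$. This gives the $\Theta$ statement. ∎

### 6.3 From triangles to qubits

*Proof (of Lemma 6.2).* Choose $x\in\Omega$ uniformly and prepare a register $\mathsf R$ in the state $\psi_x$. For an edge set $B$, let $x_B$ denote the labels on $B$. Information is measured in bits.

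**A graph with one triangle.** Start from a triangle with edges $e_1,e_2,e_3$. Extend each $e_i$ to a complete bipartite graph $\Gamma_i$ with $m$ vertices per side, using new vertices each time. The union $\Gamma$ has $6m-3\le n$ vertices.

The neighbors of a new vertex form one side of its $\Gamma_i$, and no two of them are adjacent in $\Gamma$. So $\Gamma$ contains only the original triangle. Place $\Gamma$ anywhere in the complete graph, and let
$$I_\Gamma=I(x_{e_1}x_{e_2}x_{e_3}:\mathsf R\mid x_{\Gamma^c}).$$

**A lower bound on $I_\Gamma$.** Fix $x_{\Gamma^c}$. For $t\in\{0,\dots,L-1\}^3$, let $\Omega_t$ be the set of its extensions with labels $t$ on the triangle. Let $\Psi_t$ be the matrix with columns $\psi_x/\sqrt{|\Omega_t|}$ for $x\in\Omega_t$. The conditional state of $\mathsf R$ is $\rho_t=\Psi_t\Psi_t^\dagger$.

For $x\in\Omega_t$ and $y\in\Omega_{t'}$, the matrix $H_x-H_y$ is supported on $\Gamma$. Therefore
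$$\operatorname{tr}\big[(H_x-H_y)^3\big]=\frac6{(nL)^3}\prod_{i=1}^3(t_i-t_i'),$$
which is constant on $\Omega_t\times\Omega_{t'}$.

Suppose $t$ and $t'$ differ in all three coordinates. The hypothesis then bounds the $\gamma_2$ norm of $\langle\psi_y|\psi_x\rangle$ on this rectangle by $1/L$. The inequality $\|B^\dagger A\|_1\le\|B\|_F\|A\|_F$ turns this into $\|\Psi_{t'}^\dagger\Psi_t\|_1\le1/L$. By the polar decompositions of $\Psi_t$ and $\Psi_{t'}$,
$$\operatorname{tr}\big(\sqrt{\rho_{t'}}\sqrt{\rho_t}\big)\le\|\Psi_{t'}^\dagger\Psi_t\|_1\le1/L .$$
Independent uniform $t,t'$ agree in some coordinate with probability at most $3/L$, and the trace on the left never exceeds $1$. Hence $\operatorname{tr}\big[(\mathbb E\sqrt{\rho_t})^2\big]\le4/L$.

Let $\bar\rho=\mathbb E\rho_t$. Relative entropy satisfies $D(\rho\|\sigma)\ge-2\log_2\operatorname{tr}(\sqrt\rho\sqrt\sigma)$ [14]. By Jensen's inequality and Cauchy–Schwarz,
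$$\mathbb E\,D(\rho_t\|\bar\rho)\ge-2\log_2\operatorname{tr}\big[(\mathbb E\sqrt{\rho_t})\sqrt{\bar\rho}\big]\ge-\log_2\operatorname{tr}\big[(\mathbb E\sqrt{\rho_t})^2\big].$$
Averaging over $x_{\Gamma^c}$ gives
$$I_\Gamma\ge\log_2(L/4).\tag{3}$$

**An upper bound on average.** The labels are independent. By data processing, conditioning on more of the other labels can only increase the information that $\mathsf R$ holds about a given label. The chain rule therefore gives
$$I_\Gamma\le\sum_{i=1}^3I(x_{e_i}:\mathsf R\mid x_{\Gamma_i^c}).\tag{4}$$
For the same reason, every edge set $B$ satisfies
$$\sum_{e\in B}I(x_e:\mathsf R\mid x_{B^c})\le I(x_B:\mathsf R\mid x_{B^c})\le\log_2d.\tag{5}$$

Now place $\Gamma$ by a uniformly random permutation of the vertices. Complete bipartite graphs are edge-transitive, so given the edge set of $\Gamma_i$, the edge $e_i$ is uniform among its $m^2$ edges. By Eq. (5), each term in Eq. (4) has mean at most $(\log_2d)/m^2$. Comparing with Eq. (3) proves the lemma. ∎

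## 7 Discussion and future work

Exact embeddings of the kind used in Ref. [1] extend to the complex and quaternionic unitary groups, at about two and four times the qubit count. Beyond products and finite extensions, they extend to no other compact matrix group. For $\mathrm{SU}(n)$ at high enough precision, a quantum register improves on a classical list of entries by at most a constant factor.

These statements concern relaxations that are sound on product states. One can still obtain a valid upper bound for an $\mathrm{SU}(n)$ problem by dropping the determinant condition. Our results also make no claim about the energy gained by entangled states or about the quality of rounding.

Two quantitative questions remain. The cost of $\mathrm{SU}(n)$ rises from at most $2n$ qubits at $\epsilon=5/n^2$ to order $n^2\log n$ at $\epsilon=(24n)^{-23}$. We have not optimized the exponent $23$, and we do not know where in this window the growth occurs. For $\mathrm{Sp}(n)$, our bounds determine the exact dimension only up to a factor of $2n+1$.

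## Appendix A: Approximate embeddings of $\mathrm U(n)$

We reveal a random unitary one column at a time and show that each column carries almost two bits. The second bit comes from a bound on second moments.

Let $F$ be an $\epsilon$-embedding of $\mathrm U(n)$. Let $U$ be Haar random, and let $\rho_U$ be the normalized projector onto the top eigenspace of $F(U)$. Define
$$\eta=\tfrac1n\,\mathbb E\operatorname{tr}[\rho_UF(U)]\ge1-\epsilon,\qquad\beta(Y)=\mathbb E\operatorname{tr}[\rho_UF(UY)^2].$$
Then $\beta$ is a positive semidefinite real quadratic form with $\beta(\mathbb I)\ge n^2\eta^2$. Soundness gives $\|F(ab^\dagger)\|\le1$ for all unit vectors $a,b$.

**Lemma A.1.** *Let $a,b$ be independent uniform unit vectors in a uniformly random $k$-dimensional subspace of $\mathbb C^n$. Then $\mathbb E\,\beta(ab^\dagger)\le\frac12+\epsilon+\frac1k$.*

*Proof.* Fix the subspace, with projector $\Pi$. Every real quadratic form satisfies
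$$\mathbb E\big[\beta(aa^\dagger)+\beta(\mathrm iaa^\dagger)\big]=\frac{2k}{k+1}\,\mathbb E\,\beta(ab^\dagger)+\frac{\beta(\Pi)+\beta(\mathrm i\Pi)}{k(k+1)}.$$
By linearity it suffices to check this for $\beta(Y)=\langle Z,Y\rangle^2$ with $Z=\Pi Z\Pi$. In that case the left side is
$$\mathbb E|a^\dagger Za|^2=\frac{\|Z\|_F^2+|\operatorname{tr}Z|^2}{k(k+1)},$$
while $\mathbb E\,\beta(ab^\dagger)=\|Z\|_F^2/(2k^2)$ and $\beta(\Pi)+\beta(\mathrm i\Pi)=|\operatorname{tr}Z|^2$.

For our form, the left side is at most $2$. Average over the subspace. Convexity gives $\mathbb E\,\beta(\Pi)\ge\beta(k\mathbb I/n)\ge k^2\eta^2$. Hence $\mathbb E\,\beta(ab^\dagger)\le1+\frac1k-\frac12\eta^2$, and the claim follows from $\eta^2\ge1-2\epsilon$. ∎

*Proof (of Theorem 3.3).* We use natural logarithms. Let $w_1,\dots,w_n$ be a Haar-random orthonormal basis, independent of $U$. Let $\sigma_j$ be the conditional expectation of $\rho_U$ given the pairs $(w_i,Uw_i)$ for $i\le j$. These states form a martingale, so their von Neumann entropies telescope:
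$$\sum_{j=1}^n\mathbb E\,D(\sigma_j\|\sigma_{j-1})=S(\sigma_0)-\mathbb E\,S(\sigma_n)\le\ln d.$$

The observable $O_j=F(Uw_jw_j^\dagger)$ is determined by the $j$th pair, so $\mathbb E\operatorname{tr}(\sigma_jO_j)=\mathbb E\operatorname{tr}(\rho_UO_j)=\eta$. Measure $O_j$, and apply the variational formula for classical relative entropy followed by Jensen's inequality. For $t\ge0$ this gives
$$\mathbb E\,D(\sigma_j\|\sigma_{j-1})\ge t\eta-\ln\mathbb E\operatorname{tr}(\sigma_{j-1}e^{tO_j}).$$

Let $\mathcal W=\{w_1,\dots,w_{j-1}\}^\perp$, of dimension $k=n-j+1$. This subspace is uniformly random and independent of $U$. The first $j-1$ pairs determine both $\mathcal W$ and $U\mathcal W$. Given those pairs, $w_j$ and $Uw_j$ are independent uniform unit vectors in these two spaces. With $a,b$ independent and uniform in $\mathcal W$, the symmetry $a\mapsto-a$ therefore gives
$$\mathbb E\operatorname{tr}(\sigma_{j-1}e^{tO_j})=\mathbb E\operatorname{tr}\big[\rho_U\cosh\big(tF(Uab^\dagger)\big)\big].$$
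On $[-1,1]$ we have $\cosh(tz)\le1+z^2(\cosh t-1)$. By Lemma A.1, the last expectation is at most
$$1+\Big(\frac12+\epsilon+\frac1k\Big)(\cosh t-1)\le(1+2\epsilon)\Big(1+\frac2k\Big)\cosh^2\frac t2 .$$
Sum over $j$, using $\prod_{k=1}^n(1+2/k)=\binom{n+2}2$, to obtain
$$\ln d\ge n\Big[t(1-\epsilon)-2\ln\cosh\frac t2-\ln(1+2\epsilon)\Big]-\ln\binom{n+2}2 .$$
The supremum over $t\geq0$ of the first two terms in the bracket is $2(1-h_2(\epsilon/2))\ln2$. ∎

## Appendix B: Overlaps in an embedding of $\mathrm{SU}(n)$

*Proof (of Lemma 6.1).* **Approximate eigenvalue equations.** For $U,V\in\mathrm{SU}(n)$, let $\theta_j\in[-\pi,\pi]$ be the eigenphases of $U^\dagger V$. Put
$$\ell=\langle U,U-V\rangle=\sum_j(1-\cos\theta_j)\ge\frac2{\pi^2}\sum_j\theta_j^2.$$
The Hermitian part of $\mathbb I-U^\dagger V$ is positive semidefinite with trace $\ell$. So $|\langle UA,V-U\rangle|\le\|A\|\,\ell$ for Hermitian $A$.

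We also have $|\langle\mathrm iU,V-U\rangle|=|\sum_j\sin\theta_j|\le n\ell$, by the following two cases.

- If $\sum_j\theta_j=0$, the sum of sines has modulus at most $\sum_j|\theta_j|^3/6\le\pi^3\ell/12\le n\ell$.
- Otherwise $|\sum_j\theta_j|\ge2\pi$, so $\ell\ge8/n$. The modulus is then at most $\sqrt{2n\ell}\le n\ell$.

Define $f_U=F(\mathrm iU)\psi_U$. For Hermitian $A$, define $e_U(A)=(F(UA)-\operatorname{tr}A)\psi_U$, and extend $e_U$ complex-linearly to all matrices. Each matrix unit has the form $A_1+\mathrm iA_2$, with $A_1,A_2$ Hermitian and $\|A_1\|+\|A_2\|\le1$. Lemma 4.1 gives
$$\|f_U\|\le n^2\sqrt{2\epsilon},\qquad\big\|e_U(|j\rangle\langle k|)\big\|\le n\sqrt{2\epsilon}.\tag{6}$$

**A common normal direction.** Suppose $X=V^\dagger U$ does not have eigenvalue $-1$. The matrix $T=\mathrm i(\mathbb I-X)(\mathbb I+X)^{-1}$ is Hermitian, and
$$C:=U(\mathrm i\mathbb I+T)=V(\mathrm i\mathbb I-T).$$
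Evaluate $\langle\psi_V|F(C)|\psi_U\rangle$ by acting once to the right and once to the left. Equating the results gives
$$2\operatorname{tr}(T)\,\langle\psi_V|\psi_U\rangle=\langle f_V-e_V(T)|\psi_U\rangle-\langle\psi_V|f_U+e_U(T)\rangle.\tag{7}$$

**Expansion in the factorization norm.** Taking tensor products shows that $\gamma_2$ is submultiplicative under pointwise products. A function of $x$ alone, or of $y$ alone, has $\gamma_2$ norm at most its maximum modulus. For an $n\times n$ matrix $M$ of functions on $\Omega\times\Omega$, put
$$\|M\|_\gamma=\max_j\sum_k\gamma_2(M_{jk}).$$
This norm is submultiplicative, and $\|\mathbb I\|_\gamma=1$. Both $\|H_x\|_\gamma$ and $\|H_y\|_\gamma$ are at most $1$.

For complex $s$ with $|s|\le1/4$, set
$$X(s)=e^{-\mathrm isH_y}e^{\mathrm isH_x},\qquad Z=\tfrac12(X(s)-\mathbb I).$$
Then $\|Z\|_\gamma\le(e^{1/2}-1)/2<1/3$. Hence $T(s)=-\mathrm iZ(\mathbb I+Z)^{-1}$ is holomorphic near this disc and satisfies $\|T(s)\|_\gamma\le1/2$ on it. The function $g(s)=2\operatorname{tr}T(s)$ thus obeys $\gamma_2(g(s))\le n$. By Cauchy's estimate, its $k$th Taylor coefficient has $\gamma_2$ norm at most $4^kn$.

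The first coefficients can be computed pointwise. For small real $s$, write $X(s)=e^{\mathrm i\Theta}$ with $\Theta=s(H_x-H_y)+O(s^2)$. Since $\det X(s)=1$, we have $\operatorname{tr}\Theta=0$. Therefore
$$g(s)=2\operatorname{tr}\tan(\Theta/2)=\frac{s^3}{12}\operatorname{tr}\big[(H_x-H_y)^3\big]+O(s^4).$$
The matrix $X(-s)$ is similar to $X(s)^{-1}$, and inverting $X$ negates $T$. So $g$ is odd and has no fourth-order term. For $0<s\le1/8$ it follows that
$$\gamma_2\Big(g(s)-\frac{s^3}{12}\operatorname{tr}\big[(H_x-H_y)^3\big]\Big)\le n\sum_{k\ge5}(4s)^k\le2n(4s)^5.\tag{8}$$

**Choice of states.** Take $4s=(n^2\epsilon)^{1/10}\le1/2$. Let $\psi_x$ be the state $\psi_U$ for $U=e^{\mathrm isH_x}\in\mathrm{SU}(n)$.

In Eq. (7), expand $e_U(T)$ and $e_V(T)$ over matrix units. Use Eq. (6), together with $\overline{T_{jk}}=T_{kj}$ and $\sum_{j,k}\gamma_2(T_{jk})\le n/2$. This gives
$$\gamma_2\big(g(s)\,\langle\psi_y|\psi_x\rangle\big)\le2\Big(n^2+\frac{n^2}2\Big)\sqrt{2\epsilon}=3n^2\sqrt{2\epsilon}.$$
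Finally, $\gamma_2(\langle\psi_y|\psi_x\rangle)\le1$ and $(4s)^5=n\sqrt\epsilon$. Combining the last display with Eq. (8) yields
$$\Delta\le\frac{12}{s^3}\,(3\sqrt2+2)\,n^2\sqrt\epsilon=768\,(3\sqrt2+2)\,n\,(n^2\epsilon)^{1/5}\le4800\,n\,(n^2\epsilon)^{1/5}.\qquad∎$$

## Appendix C: The symplectic group

We need a version for symmetric matrices of the derivative bound in Ref. [9].

**Lemma C.1.** *Let $f$ be a nonzero polynomial on complex symmetric $r\times r$ matrices that is divisible by the determinant. Its partial derivatives of all orders, including $f$ itself, span a space of dimension at least $\frac1{r+2}\binom{2r+2}{r+1}$.*

*Proof (of Theorem 3.2 for $\mathrm{Sp}(n)$).* Put $N=2n$, let $J$ be the standard symplectic matrix, and let $F$ be exact. The quaternionic matrices are a real form of $\mathbb C^{N\times N}$. Restrict $F$ to them, and let $F_{\mathbb C}$ be the complex-linear extension.

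The Hermitian quaternionic matrices have complex span $\mathcal S=\{A:A^{\mathsf T}J=JA\}$. For $U\in\mathrm{Sp}(N,\mathbb C)$ and $A\in\mathcal S$, put
$$M(U,A)=F_{\mathbb C}(UA)-(\operatorname{tr}A)\,\mathbb I_d .$$
The group $\mathrm{Sp}(n)$ is Zariski dense in the irreducible variety $\mathrm{Sp}(N,\mathbb C)$. Exactly as in Section 5, Lemma 4.1 yields regular vector functions $\xi,\zeta$ with $M(U,A)\xi(U)=0$ and $\zeta(V)M(V,A)=0$. The function $K(U,V)=\zeta(V)\xi(U)$ is again not identically zero.

Suppose $\ker(U+V)$ is a plane on which the symplectic form is nondegenerate. The projector $A$ onto this plane, along its symplectic complement, lies in $\mathcal S$. It satisfies $M(U,A)+M(V,A)=-4\mathbb I_d$, so $K(U,V)=0$.

We now pass to Cayley coordinates. For symmetric $S$, let $c(S)=2(\mathbb I-JS)^{-1}-\mathbb I$. These matrices are dense in $\mathrm{Sp}(N,\mathbb C)$. With $U=c(S)$ and $V=-c(S')$,
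$$U+V=2(\mathbb I-JS)^{-1}J(S-S')(\mathbb I-JS')^{-1}.$$
Clear the denominators of $K$ separately in $S$ and $S'$. The result is a nonzero polynomial $k(S,S')$ whose matrices of values have rank at most $d$.

The variety $\{\operatorname{rank}(S-S')\le N-2\}$ is irreducible. The condition that $\ker(U+V)$ be a nondegenerate plane defines a Zariski-open subset of it. This subset is nonempty: take $S'=0$ and a small $S$ with such a kernel. Hence $k$ vanishes on the whole variety.

Regard $k$ as a polynomial in $S-S'$ and $S'$. For generic $S_0$, the leading coefficient in $t$ of $k(S+tS_0,S'+tS_0)$ has the form $f(S-S')$ with $f\ne0$. The polynomial $f$ vanishes on matrices of rank at most $N-2$. Rank bounds pass to limits, so the translates of $f$ span a space of dimension at most $d$. That space contains all derivatives of $f$.

If $f$ vanishes on every singular symmetric matrix, it is divisible by the determinant, which is irreducible. Otherwise, after a congruence, its restriction to the leading $(N-1)\times(N-1)$ block is nonzero and divisible by the determinant of that block. Restriction does not increase the dimension of the derivative space. In both cases Lemma C.1 applies with some $r\ge N-1$. Its bound increases with $r$, so
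$$d\ge\frac1{N+1}\binom{2N}N=\frac1{2n+1}\binom{4n}{2n}.\qquad∎$$

*Proof (of Lemma C.1).* Let $\mathcal M$ be the span of all minors of a symmetric $r\times r$ matrix, including the constant $1$. Under congruence, the minors of size $j$ span the irreducible $\mathrm{GL}_r$-module indexed by the partition $(2^j)$ [15]. These modules are pairwise inequivalent. For a suitable Borel subgroup, their highest weight vectors are the leading principal minors. Their dimensions sum to
$$\dim\mathcal M=\sum_{j=0}^r\left[\binom rj^2-\binom r{j-1}\binom r{j+1}\right]=\frac1{r+2}\binom{2r+2}{r+1}.$$
Let $\partial$ be the symmetric matrix with entries $\frac12(1+\delta_{jk})\,\partial/\partial S_{jk}$. It suffices to show that $p(\partial)f\ne0$ for every nonzero $p\in\mathcal M$.

Consider the points $[p]\in\mathbb P(\mathcal M)$ for which $p(\partial)$ annihilates some nonzero multiple of the determinant of degree at most $\deg f$. This set is $\mathrm{GL}_r$-invariant. It is closed, being the projection of a closed subset of a product of projective spaces.

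Suppose the set is nonempty. By Borel's theorem, a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point [16]. The set therefore contains a highest weight vector $p=\det D$, where $D$ is a leading principal block. This block is nonempty, since $p=1$ annihilates no nonzero polynomial.

Take a nonzero multiple of the determinant annihilated by $p(\partial)$, and fix the entries outside $D$ generically. By the Schur complement formula, it becomes a nonzero multiple of $\det(D-D_0)$ for some symmetric $D_0$. After translating $D$, we obtain $p(\partial)(pg)=0$ for some polynomial $g\ne0$.

The Fischer inner product $(u,v)=(\bar u(\partial)v)(0)$ is positive definite, and under it multiplication by $p$ is adjoint to $p(\partial)$. Hence
$$0=\big(g,\,p(\partial)(pg)\big)=(pg,pg)>0,$$
a contradiction. ∎
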